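\documentclass[aps,prl,onecolumn,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\J}{\boldsymbol{J}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\Sr}{\mathcal{S}_r}
\newcommand{\R}{\mathbb{R}}
\begin{document}
\title{Network and update schedule from the non-equilibrium steady state:\\
a sharp threshold for generic finite identifiability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The steady state of the asymmetric Ising model depends on the couplings and fields, and also on the update schedule, the law of the random set of spins refreshed in each step. We ask when both can be inferred from the steady state. Suppose it is known only that no step updates more than $r$ of the $N\ge2$ spins. For $r\le N-4$, we prove that correlations up to order $r+4$ fix almost every network and schedule up to finitely many alternatives, although there can be $2^N-O(N^3)$ unknowns. For $r\ge N-3$, a continuum of coupling matrices generically fits the same steady state. For $r\le N-5$ and sufficiently strong fields, the solution is generically unique among networks obeying any given bound on the couplings. For known sequential or parallel updates, three-point correlations generically leave finitely many networks if and only if $N\ge5$. The proofs use an exact low-activity limit of the steady state, valid at any coupling strength.
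\end{abstract}

\maketitle

When a network can be recorded only once per specimen, the data have no time axis, and anything learnt about the dynamics must come from the stationary distribution. Dettmer, Nguyen and Berg posed this inverse problem for the asymmetric Ising model~\cite{DNB}. They counted parameters to show that five spins are needed, and argued from a mean-field expansion and simulations that three-point correlations suffice. They also found numerically that these correlations tell sequential from parallel updates. This raises a broader question, since the units of a real network may update at different rates and in overlapping groups, and snapshots show none of this directly. How much about the timing can be left unknown before the network is lost? Our main result is a sharp threshold. For generic parameters, the steady state fixes the network and an otherwise arbitrary schedule, up to finitely many alternatives, if every step is known to leave at least four spins untouched. Three untouched spins are not enough.

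For time series, inference has been studied under both parallel and asynchronous updates~\cite{RH,Zeng}. For snapshots of the Ising model, later work introduced a propagator likelihood and tested it numerically for given dynamics~\cite{DB}; see~\cite{review} for a review. Identifiability theorems are available for continuous variables, with linear drifts~\cite{Dettling,Recke} or with nonlinear drifts on known graphs~\cite{SD1,SD2}. These do not treat spin systems or an unknown law of simultaneous updates.

A \emph{network} $(\h,\J)\in\R^{N^2}$ consists of fields $h_i$ and couplings $J_{ij}$ with $J_{ii}=0$, acting on $N\ge2$ spins $s_i=\pm1$. A \emph{schedule} is a probability distribution $\pi$ on the non-empty sets of spins under which each spin is chosen with positive probability. In each step a set $S$ is drawn afresh from $\pi$, and its spins are resampled simultaneously and independently by the Glauber rule. We use the variables
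\[
x_i=\tfrac12(1+s_i),\qquad a_i=e^{2h_i-2\sum_jJ_{ij}},\qquad q_{ij}=e^{4J_{ij}} .
\]
An updated spin then takes the value $x_i=1$ with probability
\begin{equation}
u_i(x)=\frac{1+\tanh(h_i+\sum_jJ_{ij}s_j)}2=\frac{a_i\prod_{j\ne i}q_{ij}^{x_j}}{1+a_i\prod_{j\ne i}q_{ij}^{x_j}} .
\end{equation}
The chain is irreducible. Its steady state, with averages $\langle\cdot\rangle$, is a rational function of $(a,q,\pi)$.

Let $\Sr$ be the set of schedules with $|S|\le r$ in every step. Thus $\mathcal S_1$ consists of the sequential schedules with arbitrary rates, while the parallel schedule always chooses all spins. ``Almost every'' refers to Lebesgue measure on networks and on the simplex of schedules. Correlations up to a given order include the magnetisations.

\paragraph{Stationarity equations for a general schedule.}
For sets of spins write $x_A=\prod_{i\in A}x_i$, similarly $u_A$, and $m_A=\langle x_A\rangle$. Put
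\[
\nu_B=\Pr(B\subset S),\qquad \pi_A(B)=\Pr(S\cap A=B),\qquad \lambda_A=\Pr(S\cap A\ne\emptyset).
\]
By inclusion--exclusion, $\pi_A(B)$ and $\lambda_A$ are linear in the $\nu_D$ with $D\subset A$. A schedule lies in $\Sr$ exactly when $\nu_B=0$ for $|B|>r$. Stationarity of $x_A$ can be written in two equivalent forms,
\begin{align}
\lambda_Am_A&=\sum_{\emptyset\ne B\subset A}\pi_A(B)\,\langle u_B\,x_{A\setminus B}\rangle ,\label{eq:stat}\\
0&=\sum_{\emptyset\ne B\subset A}\nu_B\Big\langle x_{A\setminus B}\prod_{i\in B}(u_i-x_i)\Big\rangle .\label{eq:stat2}
\end{align}
These extend the self-consistent equations of~\cite{DNB}. They are homogeneous in $\nu$, so we regard $\nu$ as defined up to a common factor.

\paragraph{An expansion around the silent state.}
For strongly negative fields the $a_i$ are small and the spins are rarely active. Write $a^A=\prod_{i\in A}a_i$ and $q(B,D)=\prod_{i\in B,j\in D}q_{ij}$. Define $c_\emptyset=1$ and
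\begin{equation}
\lambda_Ac_A=\sum_{\emptyset\ne B\subset A}\pi_A(B)\,q(B,A\setminus B)\,c_{A\setminus B}.\label{eq:rec}
\end{equation}

\begin{lemma}\label{lem:exp}
The rational function $m_A/a^A$ is regular at $a=0$ and equals $c_A+O(|a|)$. The error is uniform over all schedules and all positive $q$ below any fixed bound.
\end{lemma}

\begin{proof}
Put $f_A=m_A/a^A$. Expand $x_{A\setminus B}u_B/a^B$ in the monomials $x_D$ with $D\supset A\setminus B$. The coefficients are bounded, rational and regular at $a=0$, and the coefficient of $x_{A\setminus B}$ is $q(B,A\setminus B)+O(|a|)$. Divide \eqref{eq:stat} by $\lambda_Aa^A$. Every other $D$ contributes a bounded multiple of $a^{D\setminus(A\setminus B)}f_D$, and the weights $\pi_A(B)/\lambda_A$ lie in $[0,1]$. So $f$ solves a uniform $O(|a|)$ perturbation of the unitriangular linear system that defines $c$.
\end{proof}

Conditioning on the most recent step that touched $A$ shows that the solution of \eqref{eq:rec} is
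\begin{equation}
c_A=\mathbb E\prod_{i,j\in A:\ i\succ j}q_{ij},\label{eq:order}
\end{equation}
where $i\succ j$ means that the last update of $i$ was strictly later than that of $j$. The Boltzmann weight is thus replaced by an average over the order of the last updates. Similar sums over orders occur in mutual hazard networks~\cite{MHN}. The essential property for us is \emph{locality}: $c_A$ depends only on the \emph{parameters on $A$}, meaning the $q_{ij}$ with $i,j\in A$ and the $\nu_B$ with $B\subset A$.

The correlations up to order $k$ carry the same information as
\begin{equation}
\Psi(a,q,\nu)=\big((m_i)_i,\ (\hat c_A)_{2\le|A|\le k}\big),\qquad \hat c_A=m_A\Big/\prod_{i\in A}m_i .\label{eq:Psi}
\end{equation}
At $a=0$ we have $m_i=0$, $\partial m_i/\partial a_j=\delta_{ij}$ and $\hat c=c$. Hence the differential $D\Psi$ is injective at $(0,q,\nu)$ whenever $Dc$ is injective at $(q,\nu)$. Since $\Psi$ is rational, a single such point gives finite fibres for almost all parameters, at any strength of the fields and couplings (Lemma~\ref{lem:sa} in the Supplemental Material).

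\paragraph{Three-point correlations for a known schedule.}
Call a schedule \emph{separating} if, for all distinct $i,j,k$, it updates $i$ but neither $j$ nor $k$ with positive probability. Examples are sequential updates with any rates, and independent updates of each spin with a probability in $(0,1)$, omitting the empty steps.

\begin{theorem}\label{thm:three}
Fix the schedule, and call two distinct networks twins if their correlations agree up to order three.
\begin{itemize}
\item[(a)] For a separating or parallel schedule, almost every network has finitely many twins if and only if $N\ge5$.
\item[(b)] Let $N\ge6$ and let the schedule be separating. For almost every $\J$ there is $h_*$ such that $(\h,\J)$ has at most one twin whenever all $|h_i|\ge h_*$. For sequential updates with equal rates, it has none for almost every such $\h$.
\item[(c)] Let $N=5$, with sequential updates at equal rates. For almost every $\J$, a twin exists whenever all $|h_i|$ are sufficiently large. Its couplings tend to $\J^T$ as $\min_i|h_i|\to\infty$.
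\end{itemize}
\end{theorem}

We prove (a) for separating schedules here and the rest in Secs.~\ref{sec:finite} and~\ref{sec:par}. Necessity is the count $2^N-1<N^2$ of~\cite{DNB}. For sufficiency, put $P_{ij}=\nu_i-\nu_{ij}>0$. By \eqref{eq:rec},
\[
c_{ij}=(P_{ij}q_{ij}+P_{ji}q_{ji}+\nu_{ij})/\lambda_{ij}\quad\text{and}\quad b_{ij}=-b_{ji}=\tfrac12(P_{ij}q_{ij}-P_{ji}q_{ji})
\]
are affine coordinates for $q$. At fixed pair values $c_{ij}$, the recursion for $A=\{i,j,k\}$ becomes
\begin{equation}
\lambda_Ac_A=W_i\,b_{ij}b_{ik}+W_j\,b_{ji}b_{jk}+W_k\,b_{ki}b_{kj}+(\text{affine in }b),\qquad
W_i=\frac{\pi_A(i)\,c_{jk}}{P_{ij}P_{ik}}+\frac{\pi_A(jk)}{P_{ji}P_{ki}}>0 .\label{eq:quad}
\end{equation}
By locality it suffices to treat five spins, labelled modulo $5$. Set all $c_{ij}=1$. By scaling $b$ to infinity, it suffices to show that the ten quadratic forms in \eqref{eq:quad} have an injective differential somewhere.

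Take $b_{i,i+1}=1$ and $b_{i,i+2}=0$, and let $\delta b$ lie in the kernel. The triple $\{i,i+1,i+3\}$ makes $\delta b_{i+3,i}$ a negative multiple of $\delta b_{i+1,i+3}$. These five relations close into an odd cycle, so all $\delta b_{i,i+2}$ vanish. The triple $\{i,i+1,i+2\}$ then gives $\delta b_{i,i+1}=-\delta b_{i+1,i+2}$, which is again an odd cycle. Hence $\delta b=0$, as required.

For sequential updates with equal rates, the order in \eqref{eq:order} is uniformly distributed, so $c(q)=c(q^T)$. The transposition symmetry found at second order in the couplings in~\cite{DNB} is therefore exact in the silent limit. It is the source of the twins in (c).

\paragraph{Joint inference of network and schedule.}
Now let the schedule be an unknown element of $\Sr$. There are then $N^2-1+\sum_{k=1}^r\binom Nk$ parameters.

\begin{theorem}\label{thm:main}
Let $1\le r\le N$. The following holds for almost every $(\h,\J,\pi)\in\R^{N^2}\times\Sr$.
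\begin{itemize}
\item[(a)] If $r\le N-4$, only finitely many elements of $\R^{N^2}\times\Sr$ have the same correlations up to order $r+4$.
\item[(b)] If $r\ge N-3$, the elements with the same steady state have a continuum of different coupling matrices. For $r=N$ these matrices fill a neighbourhood of $\J$.
\end{itemize}
\end{theorem}

At $r=N-4$, all but $O(N^3)$ of the $2^N-1$ degrees of freedom of the steady state are spent on parameters. At $r=1$ the threshold is $N=5$, so unknown update rates cost no additional spin. Part (b) is proved in Sec.~\ref{sec:lower}. Part (a) follows, as explained after \eqref{eq:Psi}, from a rank statement that we prove by induction on $r$ in Sec.~\ref{sec:rank}.

\begin{proposition}\label{prop:rank}
For $N\ge r+4$, the map $(q,\pi)\mapsto(c_A)_{|A|\le r+4}$ with $\pi\in\Sr$ has an injective differential almost everywhere.
\end{proposition}

\paragraph{Uniqueness of the reconstruction.}
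One further spin removes the finite ambiguity in the silent limit.

\begin{proposition}\label{prop:unique}
For $N\ge r+5$, almost every $(q,\pi)$ with $q>0$ and $\pi\in\Sr$ is the only such pair with its values $(c_A)_{|A|\le r+4}$.
\end{proposition}

The idea is that Proposition~\ref{prop:rank} still applies after deleting any one spin, which forces a second solution to depend locally on the first. The same principle leads from redundant rigidity to global rigidity of frameworks~\cite{Tanigawa}. The complex poles of $c_A$ then identify the schedule, and \eqref{eq:quad} identifies the couplings up to a reflection that four-point correlations exclude (Sec.~\ref{sec:unique}). By locality, the proposition also applies to any $r+5$ observed spins of a larger network in the silent limit. In Sec.~\ref{sec:finite} we transfer it to finite fields.

\begin{theorem}\label{thm:unique}
Let $1\le r\le N-5$. For almost every $\J$ and $\pi\in\Sr$, and for every $\Lambda>0$, there is $h_*$ with the following property. If all $|h_i|\ge h_*$, then no other triple $(\h',\J',\pi')$ with $\pi'\in\Sr$ and $\max|J'_{ij}|\le\Lambda$ has the same correlations up to order $r+4$ as $(\h,\J,\pi)$.
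\end{theorem}

Under these assumptions the snapshots determine the whole transition matrix, and with it the time-lagged correlations and the entropy production per step.

In summary, a steady state generically retains enough information to constrain both who influences whom and who is updated together with whom to finitely many possibilities, provided four spins rest in each step. We have not proved uniqueness at arbitrary fields or at $r=N-4$. Theorems~\ref{thm:main} and~\ref{thm:unique} concern almost every schedule and make no claim about a particular one. All our results assume exact correlations, and we give no bound on the number of samples needed.

\clearpage
\begin{center}{\large\bf Supplemental Material}\end{center}

\section{Generic fibres of rational maps}

We use the following standard facts about semialgebraic sets and maps~\cite{BCR}. Dimension does not increase under such maps and is preserved by injective ones. The frontier $\overline X\setminus X$ of a non-empty set has smaller dimension than $X$. Discrete sets are finite. A relation defined over a set of positive measure has, over some open ball, a selection that is analytic and algebraic.

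\begin{lemma}\label{lem:sa}
Let $\Omega\subset\R^n$ be semialgebraic with non-empty interior, and let $\Phi$ be a rational map that is regular on $\Omega$. Suppose $D\Phi$ is injective at some point where $\Phi$ is regular, not necessarily in $\Omega$. Then for almost every $\omega\in\Omega$:
\begin{itemize}
\item[(i)] the fibre of $\omega$ in $\Omega$ is finite and consists of interior points where $D\Phi$ is injective;
\item[(ii)] every sequence in $\Omega$ along which $\Phi$ tends to $\Phi(\omega)$ has a subsequence converging to a point of this fibre.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\Sigma$ consist of the points of $\Omega$ that lie on its boundary or at which $D\Phi$ is not injective. Some maximal minor of $D\Phi$ is a non-zero rational function, so $\dim\Sigma<n$. Let $Z$ be the set of finite limits of $\Phi$ along sequences with no accumulation point in $\Omega$. After mapping $\R^n$ onto an open ball by a semialgebraic homeomorphism, $Z$ lies in a projection of the frontier of the graph of $\Phi$. So $\dim Z<n$.

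Since $\Phi$ is locally injective outside $\Sigma$, the semialgebraic set $\Phi^{-1}(\Phi(\Sigma)\cup Z)$ has no interior and is therefore null. Outside it the fibres are discrete, hence finite, and (ii) holds by the definition of $Z$.
\end{proof}

Rank conditions on matrices of rational functions may thus be tested at any regular point, even one with zero or negative parameters. Finitely many such conditions, each verified at a different point, hold simultaneously almost everywhere.

\section{The rank of the correlations in the silent limit}\label{sec:rank}

We prove Proposition~\ref{prop:rank}. We must show that $\delta c=0$ generically forces $\delta q=0$ and $\delta\nu\propto\nu$. It suffices to take $N=r+4$. For larger $N$ the conclusion then holds on every set of $r+4$ spins by locality, and overlapping sets have the same constant of proportionality.

\subsection{Five spins with unknown rates}

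Let $r=1$ and label the spins modulo $5$. Draw arrows $i\to i+1$ and $i\to i+2$. Take all $\nu_i=1$, and $q_{ij}=1$, $q_{ji}=0$ for each arrow $i\to j$. An order in \eqref{eq:order} has one zero factor for each arrow $i\to j$ that it violates, in the sense that $j\succ i$. So only orders violating at most one arrow contribute to $\delta c_A$.

The set $\{0,1,2,3\}$ contains the cycles $0\to1\to3\to0$ and $0\to2\to3\to0$, which share only the arrow $3\to0$. The only contributing order is $0\succ1\succ2\succ3$, so $\delta q_{03}=0$. By cyclic symmetry all $\delta q_{i+2,i}$ vanish. The triple $\{0,1,3\}$ gives $\delta q_{10}+\delta q_{31}+\delta q_{03}=0$, so all $\delta q_{i+1,i}$ vanish too.

With these ten entries held at zero,
\[
\frac{c_{012}}{c_{01}c_{02}c_{12}}=\frac{(\nu_0+\nu_1)(\nu_0+\nu_2)}{\nu_0(\nu_0+\nu_1+\nu_2)} .
\]
The logarithmic variation is $(\delta\nu_1+\delta\nu_2-2\delta\nu_0)/6$. So each $\delta\nu_i$ is the mean of the next two, and by considering the largest we see that all are equal. The pair values then give $\delta q_{ij}=0$ for the remaining ten entries.

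\subsection{Adding one spin}

Let $r\ge2$ and assume the result for $r-1$. Call one spin $0$ and let $V$ be the set of the other $n=r+3$ spins. Normalise $\nu_0=1$. Besides $q|_V$, we use the coordinates
\[
z_j=q_{0j},\qquad v_j=1/q_{j0},\qquad \alpha_B=\nu_{B\cup0}\ \ (1\le|B|\le r-1),\qquad \eta_B=\frac{\nu_B-\alpha_B}{v^B}\ \ (1\le|B|\le r),
\]
for $j\in V$ and $B\subset V$. Here $\alpha_\emptyset=1$ and $\alpha_B=0$ for $|B|\ge r$. In the recursion for $c_{A\cup0}$, the steps that miss $0$ and meet $A$ in $B$ have weight $\sum_{B\subset D\subset A}(-1)^{|D\setminus B|}\eta_Dv^D$. This cancels the factor $v^{-B}$ coming from $q$, so $c$ is regular at generic points with $v=0$.

We work at points where $v=0$ and $\eta_j=0$ for every single spin $j$. There $\nu_B$ and $\alpha_B$ agree to first order. For generic $(q|_V,\alpha)$, the induction hypothesis and the equations $\delta c_A=0$ for $A\subset V$ give
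\[
\delta q|_V=0,\qquad \delta\alpha_B=\kappa\,\alpha_B\quad(B\ne\emptyset)
\]
for some $\kappa$. It remains to show that the equations $\delta c_{A\cup0}=0$ force $\kappa$, $\delta z$, $\delta v$ and $\delta\eta$ to vanish. This is a separate rank condition. We test it at $q|_V=1$, where $c_A=1$ for all $A\subset V$.

Work in the algebra $\R[t_j:j\in V]/(t_j^2)$, with the derivations $\vartheta_j=t_j\partial/\partial t_j$. For $F=\sum_{A\subset V}c_{A\cup0}\,t^A$, the recursion \eqref{eq:rec} reads
\begin{equation}
F=g\prod_j(1+z_jt_j)+\sum_{B\ne\emptyset}\eta_B\prod_{j\in B}(t_j-v_j\vartheta_j)\,F,\qquad g=\sum_B\alpha_B\prod_{j\in B}(1-z_j)t_j .\label{eq:F}
\end{equation}
To check this, write the recursion as a sum over steps $S$.
A step containing $0$ contributes $\prod_{j\in A}[z_j+(1-z_j)\mathbf 1_{j\in S}]-c_{A\cup0}$, and these steps have total weight $1$. A step missing $0$ contributes the coefficient of $t^A$ in $[\prod_{j\in S}(1+t_j/v_j-\vartheta_j)-1]F$. Expanding the products and summing over $S$ gives \eqref{eq:F}.

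Take $z=0$, $\alpha_j=-1$, and $\alpha_B=0$ for $|B|\ge2$. This point is regular, because $\lambda_A=-|A|$ and $\lambda_{A\cup0}=1$. With $\sigma=\sum_jt_j$ and $\eta=\sum_B\eta_Bt^B$, we have $g=1-\sigma$ and $F=g/(1-\eta)$. Vary \eqref{eq:F} with $\delta F=0$ and divide by $F$. This gives
\[
\delta\eta+\kappa X_0+\sum_j\delta z_jX_j+\sum_j\delta v_jY_j=0,
\]
where
\[
X_0=-(1-\eta)\frac\sigma g,\qquad X_j=(1-\eta)\Big(t_j+\frac{t_j}g\Big),\qquad
Y_j=\Big(\sum_{B\ni j}\eta_Bt^{B\setminus j}\Big)\Big(\frac{t_j}g-\frac{\vartheta_j\eta}{1-\eta}\Big).
\]
The polynomial $\delta\eta$ has degree at most $r$. It therefore suffices to find $\eta$, with terms of degrees $2$ to $r$, for which $X_0$, the $X_j$ and the $Y_j$ are linearly independent modulo polynomials of degree at most $r$. We write $\equiv$ for equality modulo these.

Let $G$ be the graph on $V=\{1,\dots,n\}$ formed by the cycle $12345$ and the edges $\{1,j\}$ for $j>5$. Both $G$ and its complement are connected and contain a $5$-cycle. Put
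\[
\gamma=\sum_{\{j,k\}\in G}t_jt_k,\qquad \eta=\epsilon\gamma+\epsilon^2\sigma^r .
\]
Replace $X_0$ by $-X_0-\sum_jX_j\equiv\sigma\eta$. As $\epsilon\to0$, our $2n+1$ elements converge in the quotient, after rescaling, to
\[
\rho,\qquad t_j/g,\qquad \vartheta_j\gamma/g,
\]
where $\rho=\sigma\gamma$ for $r=2$ and $\rho=\sigma^{r+1}$ for $r>2$. It is enough to prove that these limits are independent.

A relation between them has the form $\beta\rho+(\xi+w)/(1-\sigma)\equiv0$, with
\[
\xi=\sum_j\xi_jt_j,\qquad w=\sum_{\{j,k\}\in G}(y_j+y_k)\,t_jt_k .
\]
Its parts of degrees $r+1$ and $r+2$ are
\[
\beta\rho+\sigma^{r-1}(\sigma\xi+w)=0,\qquad \sigma^r(\sigma\xi+w)=0 .
\]
Hence $\beta\sigma\rho=0$. The element $\rho$ is non-zero, has non-negative coefficients and has degree $n-2$, so $\sigma\rho\ne0$. Thus $\beta=0$.

Multiplication by $\sigma^{r-1}=\sigma^{n-4}$ maps degree $2$ to degree $n-2$. Index the monomials of degree $n-2$ by their complements. The matrix of this map is then $(n-4)!$ times the adjacency matrix of the Kneser graph on pairs, whose eigenvalues are $\binom{n-2}2$, $3-n$ and $1$~\cite{GR}. It is invertible, so $\sigma\xi+w=0$.

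On the edges of the complement of $G$ this says $\xi_j+\xi_k=0$. That graph is connected and has an odd cycle, so $\xi=0$. The same argument on $G$ gives $y=0$. This completes the induction. \qed

\section{Loss of identifiability for $r\ge N-3$}\label{sec:lower}

We prove Theorem~\ref{thm:main}(b). Let $R=\sum_{k>r}\binom Nk$. The number of parameters exceeds $2^N-1$ by $N^2-1-R$. Near almost every point the map to the steady state has constant rank, so the fibre is a manifold of at least this dimension.

Hold the steady state fixed and let $(\h',\J',\nu')$ vary in the fibre. The equations $\langle u_i'\rangle=m_i$ determine $\h'$ from $\J'$, by strict monotonicity. For $2\le|A|\le r$, Eq.~\eqref{eq:stat2} determines $\nu'_A$ from the network and the $\nu'_B$ with $B\subsetneq A$, provided that $T_A=\langle\prod_{i\in A}(u_i'-x_i)\rangle$ is non-zero. At the true parameters, the expansion in Lemma~\ref{lem:exp} gives
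\[
\lim_{a\to0}\frac{T_A}{a^A}=\sum_{B\subset A}(-1)^{|A\setminus B|}q(B,A\setminus B)\,c_{A\setminus B}.
\]
This equals $1$ for a sequential schedule with $q=0$. So $T_A\ne0$ almost everywhere, and by continuity also at nearby points of the fibre.

Locally, a point of the fibre is therefore determined by $\J'$ and the $N-1$ ratios of the $\nu_i'$. The matrices $\J'$ thus fill a set of dimension at least $N(N-1)-R$. This number is positive: we have $R\le1+N+\binom N2<N(N-1)$ for $N\ge4$, while $R\le4$ for $N=3$ and $R\le1$ for $N=2$.

For $r=N$, take any $\J'$ near $\J$ and keep $\nu_i'=\nu_i$. The procedure above solves all the equations \eqref{eq:stat2} with $\nu'$ near $\nu$. Since $\pi$ is an interior point of the simplex, $\nu'$ defines a schedule after normalisation. \qed

\section{Uniqueness in the silent limit}\label{sec:unique}

Suppose Proposition~\ref{prop:unique} fails. On some open ball we can then choose a second solution $(q',\nu')$ that depends analytically and algebraically on $(q,\nu)$. The two solutions have the same $c$, and $Dc$ is generically injective, so the map between them is a local diffeomorphism once the ball is small enough. Shrinking it further, we may assume that the injectivity in Proposition~\ref{prop:rank} holds at the primed point on every set of $r+4$ spins.

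\subsection{A second solution is local}

On each set $A$ of $r+4$ spins, the primed parameters, up to the scale of $\nu'$, are functions of the $c_B$ with $B\subset A$. Hence they are functions of the unprimed parameters on $A$. Given $B$ with $|B|\le r+4$ and a spin $k\notin B$, we can choose $A\supset B$ with $k\notin A$, because $N\ge r+5$. So the primed parameters on $B$, up to scale, depend only on the unprimed parameters on $B$.

To fix the scale, write $\nu'_i/\nu'_j=(\nu'_i/\nu'_k)(\nu'_k/\nu'_j)$. This shows that $\nu'_i/\nu'_j$ depends only on $\nu_i$ and $\nu_j$. It also shows that the logarithmic derivative with respect to $\nu_i$ is the same for all $j$, and so depends only on $\nu_i$. We can therefore normalise $\nu'$ so that each $\nu'_i$ is a function of $\nu_i$ alone. Every primed parameter on $B$ is now an algebraic function of the unprimed parameters on $B$.

\subsection{The poles determine the schedule}

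For $3\le|A|\le r+2$, let $H_A$ be the complex hyperplane on which
\[
\lambda_A=\sum_{\emptyset\ne B\subset A}(-1)^{|B|+1}\nu_B
\]
vanishes. It places no constraint on the parameters on any one proper subset of $A$. So we can continue the primed parameters on all proper subsets analytically to a generic point of $H_A$. Near that point they are holomorphic, and $\lambda_B$ and $\lambda'_B$ are non-zero for $\emptyset\ne B\subsetneq A$. Any identity established there also holds on the original ball.

The function $c_A$ has a pole along $H_A$. Indeed, on the right of \eqref{eq:rec}, the monomial in $q$ belonging to a strict order that starts with $i$ has as coefficient $\pi_A(i)$ times a non-zero function of the parameters on $A\setminus i$. This coefficient does not vanish identically on $H_A$.

The primed recursion has the form $\lambda'_Ac_A=U_0+U_1\lambda'_A$, where $U_0$ and $U_1$ are holomorphic at our point. For $|A|>r$ this holds with $U_1=0$. For $|A|\le r$ it follows by expressing $\nu'_A$ through $\lambda'_A$ and the parameters on proper subsets. Hence $\lambda'_A=U_0/(c_A-U_1)$, and
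\begin{equation}
\lambda'_A\ \text{is holomorphic near our point and vanishes on }H_A .\label{eq:pole}
\end{equation}

Take $|A|=r+2$. By \eqref{eq:pole}, the gradients of $\lambda'_A$ and $\lambda_A$ are proportional on $H_A$. So $\mu_B=\partial\nu'_B/\partial\nu_B$ takes the same value there for all $r$-subsets $B\subset A$. Two $r$-subsets that differ in one spin lie in a common proper subset of $A$, so their $\mu_B$ agree identically. As $A$ is arbitrary, all the $\mu_B$ are one function. For every $r$-set $B$ this function depends only on the parameters on $B$, so it is a constant $\mu$.

Put $E_B=\lambda'_B-\mu\lambda_B$. Since $\nu_A=\nu'_A=0$ for $|A|>r$, inclusion--exclusion gives
\begin{equation}
\sum_{\emptyset\ne B\subset A}(-1)^{|B|}E_B=0\qquad(|A|>r).\label{eq:mob}
\end{equation}
We claim that $E_B=0$ for $3\le|B|\le r+2$. By \eqref{eq:pole}, $E_B$ vanishes on $H_B$. So it suffices to show that $E_B$ is independent of one variable that occurs in $\lambda_B$. If $|B|\ge r$, then $\nu_D$ is such a variable for any $r$-subset $D\subset B$, by the definition of $\mu$. For $|B|<r$ we use downward induction on $|B|$. Differentiate \eqref{eq:mob}, for some $A\supset B$ of size $r+1$, with respect to $\nu_B$. The terms of larger size vanish, and the other terms apart from $E_B$ do not involve $\nu_B$. Hence $\partial E_B/\partial\nu_B=0$, which proves the claim.

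Equation~\eqref{eq:mob} now reads
\[
\sum_{\{i,j\}\subset A}E_{ij}=\sum_{i\in A}E_i\qquad\text{for }|A|=r+1,\ r+2 .
\]
Summing over the $(r+1)$-subsets of an $(r+2)$-set gives $r\sum E_{ij}=(r+1)\sum E_i$ on that set. So $\sum_{i\in A}E_i=0$ on every $(r+2)$-set, and all $E_i$ vanish. Subtracting the equations for $A\cup i$ and $A$ then gives $\sum_{j\in A}E_{ij}=0$ for every $(r+1)$-set $A$ not containing $i$. So all $E_{ij}$ vanish. We conclude that $\nu'=\mu\nu$, and the two schedules coincide.

\subsection{The couplings}

Take $\nu'=\nu$. Interior points of $\Sr$ are separating, so \eqref{eq:quad} applies. Hold $\nu$ and the pair values $c_{ij}$ fixed. Each $b'_{ij}$ is then a function of $b_{ij}$ alone. A mixed second derivative of \eqref{eq:quad} gives
\[
\frac{\partial b'_{ij}}{\partial b_{ij}}\,\frac{\partial b'_{ik}}{\partial b_{ik}}=1\qquad\text{for all distinct }i,j,k .
\]
These slopes are therefore all $+1$ or all $-1$. The Hessian of \eqref{eq:quad} has determinant $\pm2W_iW_jW_k\ne0$. So the quadratic has a unique critical point $b^*$, which the affine map $b\mapsto b'$ must fix. Hence
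\begin{equation}
b'=b\qquad\text{or}\qquad b'=2b^*-b .\label{eq:alt}
\end{equation}

Suppose the second case holds. The reflection is rational in $(q,\nu)$ and regular at every separating schedule. It preserves $c_{1234}$ on an open set, hence identically, and in particular for all sequential schedules. For these, \eqref{eq:order} becomes
\[
c_A=\prod_{i<j}c_{ij}\cdot\mathbb E\prod_{i<j}(1+\tau_{ij}\chi_{ij}),\qquad
\tau_{ij}=\frac{q_{ij}-q_{ji}}{c_{ij}},\qquad \chi_{ij}=\mathbf 1_{i\succ j}-\Pr(i\succ j),
\]
with products over pairs in $A$. There are no terms linear in $\tau$, so the reflection is $\tau\mapsto-\tau$.

The order is that of independent exponential waiting times with rates $\nu_i$. Take $\nu_1=2$ and $\nu_2=\nu_3=\nu_4=1$. Given the waiting time of spin $1$, the events $1\succ j$ for $j=2,3,4$ are independent with a common probability $p$, which has density $2p$ on $[0,1]$. The coefficient of $\tau_{12}\tau_{13}\tau_{14}$ is then $\mathbb E(p-\tfrac23)^3=-1/135$. So $c_{1234}$ is not even in $\tau$, which excludes the second case. The first case says that the two solutions coincide, a contradiction. \qed

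The same argument applies to a known separating schedule, with $N\ge6$ and only the $c_A$ with $|A|\le3$. Locality of a second solution now follows from the five-spin computation in the main text, and we again reach \eqref{eq:alt}. So the generic fibre has at most two points. For sequential updates with equal rates, these are $q$ and $q^T$.

\section{From the silent limit to finite fields}\label{sec:finite}

Reversing the sign convention of a spin changes the signs of its field and couplings. This preserves null sets and commutes with transposition. We may therefore assume that all fields are negative, so that strong fields mean $a\to0$.

\subsection{Unknown schedule}

We prove Theorem~\ref{thm:unique}. Fix $(q,\pi)$ satisfying the conclusions of Proposition~\ref{prop:unique} and of Lemma~\ref{lem:sa} for the map $c$. Suppose that along a sequence $a\to0$ there are other triples with $\max|J'_{ij}|\le\Lambda$ and the same correlations.

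Since $\langle u_i'\rangle'=m_i\to0$ and the couplings are bounded, $a'\to0$. Lemma~\ref{lem:exp} is uniform in the schedule, so $c(q',\pi')\to c(q,\pi)$. By Lemma~\ref{lem:sa}(ii), $(q',\pi')\to(q,\pi)$. But $D\Psi$ is injective at $(0,q,\pi)$, so $\Psi$ is injective near this point, a contradiction. \qed

\subsection{Known schedule}

We prove Theorem~\ref{thm:three}(b) and (c). Here the couplings of a twin are bounded automatically. Fix a generic $q$ and let $a\to0$, so that $m_{ij}=O(m_im_j)$. For a twin, \eqref{eq:stat} gives
\[
\langle u'_ix_j\rangle'\le\lambda_{ij}m_{ij}/P_{ij}=O(m_im_j).
\]
Together with $\langle u'_i\rangle'=m_i$, this yields $u'_i(0)/m_i\to1$, and so $a'\to0$. The state in which only $j$ is active has probability at least $m_j-\sum_{k\ne j}m_{jk}\ge m_j/2$. So $u'_i=O(m_i)$ in that state, and $q'_{ij}$ is bounded above.

As before, $q'$ must approach the fibre of $c$ through $q$, and $\Psi$ is injective near each point of that fibre. For $N\ge6$ the fibre has at most two points. This gives the first assertion of (b).

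Now take sequential updates with equal rates. For $N=5$, the map $\Psi$ has $25$ arguments and $25$ components. It is a local diffeomorphism at both $(0,q)$ and $(0,q^T)$, with the same value. So every small $a>0$ has a twin near $(0,q^T)$, and $a'>0$ because $m_i/a'_i\to1$. This proves (c).

For $N\ge6$ it remains to exclude twins near $q^T$. Use the $m_i$ as coordinates in place of the $a_i$, and write
\[
\hat c=c(q)+\sum_lm_l\Gamma_l(q)+O(|m|^2),
\]
where the $\Gamma_l$ are rational. Matching $N(N-1)$ suitable components determines an analytic function $q'(m)$ with $q'(0)=q^T$. If the other components match on a set of $m$ of positive measure, they match identically. Differentiating at $m=0$ and using $c(q)=c(q^T)$ then gives
\begin{equation}
\Gamma_4(q)-\Gamma_4(q^T)\in\operatorname{Im}Dc(q).\label{eq:obs}
\end{equation}
It suffices to find one $q$ at which $Dc$ is injective and \eqref{eq:obs} fails. We look within the linear family in which spins $1,2,3$ are mutually uncoupled.

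The differential $Dc$ is generically injective on this family. Every pair of spins lies in a five-spin set containing at most two of $1,2,3$, and in the five-spin computation of the main text an uncoupled pair can be placed where $b=0$.

Consider the normalised third cumulant $K=\hat c_{123}-\hat c_{12}-\hat c_{13}-\hat c_{23}+2$. By \eqref{eq:order}, its differential in $q$ vanishes on our family at $m=0$. So \eqref{eq:obs} would force $\partial K/\partial m_4$ to be the same at $q$ and $q^T$. To refute this, take $q_{4i}=1$ and $q_{i4}\ne1$ for $i\le3$, and set $a_l=0$ for $l\ge5$.

For $q^T$, spins $1,2,3$ receive no input, so $K=0$. For $q$, run the chain in continuous time and put $Z=\int_0^\infty e^{-t}x_4(-t)\,dt$. Given the history of spin $4$, the three spins are independent, with means $a_i[1+(q_{i4}-1)Z]+O(a_i^2)$. With probability $\frac23\cdot\frac12$, spin $4$ is not updated between the first and last of three independent exponential times. Hence $\langle(Z-m_4)^3\rangle=m_4/3+O(m_4^2)$, and at $m=0$
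\[
\frac{\partial K}{\partial m_4}=\frac13\prod_{i=1}^3(q_{i4}-1)\ne0 .
\]
So the two derivatives differ generically on our family, and \eqref{eq:obs} fails for almost every $q$. \qed

\section{Three-point correlations under parallel updates}\label{sec:par}

We complete the proof of Theorem~\ref{thm:three}(a). For parallel updates $c\equiv1$, so the next order is needed. Equation~\eqref{eq:stat} gives $\langle\prod_{i\in A}(x_i-m_i)\rangle=\langle\prod_{i\in A}(u_i-m_i)\rangle$. By Lemma~\ref{lem:exp}, the state with only $l$ active has probability $a_l+O(|a|^2)$, and states with more active spins have probability $O(|a|^2)$. In the silent state $u_i/m_i-1=O(|a|)$. Thus, for $|A|\ge2$,
\[
\Big\langle\prod_{i\in A}\Big(\frac{x_i}{m_i}-1\Big)\Big\rangle=\sum_{l\notin A}a_l\prod_{i\in A}X_{il}+O(|a|^2),\qquad X_{il}=q_{il}-1 .
\]
Put $a=\epsilon\bar a$, divide these observables and the $m_i$ by $\epsilon$, and let $\epsilon\to0$ at $\bar a_l=1$. It is then enough to show that the sums $M_A=\sum_{l\notin A}\prod_{i\in A}X_{il}$, for $|A|=2,3$, have an injective differential at some $X$. We isolate dominant monomials, as in the tropical approach to secant dimensions~\cite{Draisma}.

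Label the spins modulo $N\ge5$. Set $X_{l+d,l}=L^{w_d}$, with $(w_1,w_2,w_3)=(4,2,1)$ and $w_d=0$ for $4\le d\le N-1$. To each $l$ assign the $N-1$ sets
\[
\{l+1,l+2\},\qquad\{l+1,l+3\},\qquad\{l+1,l+2,l+d\}\quad(3\le d\le N-1).
\]
In each of them, the term $l$ has strictly the largest power of $L$. For the first and third types its exponent is at least $6$. Another term $l'$ could reach $6$ only if $l'+1,l'+2\in A$ and $l'\notin A$, which forces $l'=l$. For the second type the exponent is $5$, against $4$ for $l'=l+2$ and at most $3$ otherwise.

As $L\to\infty$, the variations $\delta\log M_A$ therefore tend to $\zeta_1+\zeta_2$, $\zeta_1+\zeta_3$ and $\zeta_1+\zeta_2+\zeta_d$, where $\zeta_d=\delta\log X_{l+d,l}$. For each $l$ these $N-1$ forms are independent. So the differential is injective for large $L$, and Lemma~\ref{lem:sa} completes the proof. \qed

\end{document}
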